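# The Worst-Case Rate of the Lloyd–Max Method for Quantization with Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lloyd–Max iteration is the standard method for designing a minimum mean-square-error scalar quantizer. For log-concave sources it has been known since the 1980s to converge to the optimum. The available rates, however, depend on the source in an unspecified way and exclude the Laplace law. We determine the worst-case rate over the whole class. We first prove that the distortion, which is nonconvex in the thresholds, is convex in the cell probabilities. This allows us to apply the hidden-convexity argument that Zhang et al. (2020) developed for policy gradient methods. Combining it with a barrier construction, we show that for every log-concave source of variance $\sigma^2$ and every number of levels $N$, the excess distortion after $k$ steps is $O(\sigma^2N^2/k^3)$, following a burn-in of order $N^2\log N$. Both the rate and the burn-in are optimal. For $\varepsilon\le 1/(8N)$, the worst-case number of steps needed for relative error $\varepsilon$ is therefore $\Theta(N^2\log N+N^{4/3}\varepsilon^{-1/3})$. For strongly log-concave sources we obtain an explicit global exponential rate.

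## 1 Introduction

Scalar quantization replaces a real random variable by one of $N$ levels so as to minimize the mean squared error. The usual design method is due to Lloyd (1982, circulated in 1957) and Max (1960). It alternately moves each level to the centroid of its cell and each threshold to the midpoint of the adjacent levels. This is the population version of $k$-means on the line.

We consider sources with a log-concave density, a class that includes the Gaussian, Laplace, logistic and uniform laws. For these sources the iteration has a unique fixed point and converges to it (Trushkin, 1982; Kieffer, 1983).

Its speed is less well understood. Kieffer (1982) proved exponential convergence when the log-density is not piecewise affine, with a ratio that depends on the density and on $N$. A contraction argument cannot cover the whole class: for the Laplace law with even $N$, the Jacobian at the optimum has eigenvalue one. The distortion is also nonconvex, so the standard rates for descent methods do not apply. This leaves the following question.

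<p align="center"><i>How many Lloyd–Max steps are needed,<br>if all that is known about the source is that it is log-concave?</i></p>

We answer it with an idea from reinforcement learning. Zhang et al. (2020) use the fact that policy optimization becomes convex when it is written in terms of visitation probabilities. They obtain a global rate by comparing each step with a short move toward the optimum along a straight line in those probabilities. For a quantizer, the corresponding variables turn out to be the probabilities of its cells. We make three contributions.

- We prove that the distortion of a log-concave source is convex in the cell probabilities. This gives an $O(1/k)$ bound with no explicit dependence on $N$.
- We prove the rate $O(\sigma^2N^2/k^3)$, with an absolute constant, for every log-concave source and every initialization, after an explicit burn-in. For strongly log-concave sources the rate is exponential.
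- We prove matching lower bounds for every $N\ge2$. The uniform law forces the burn-in, and two-sided exponential laws force the rate.

**Related Work.** To our knowledge, no earlier rate holds uniformly over log-concave sources, even for fixed $N$. Appendix A reviews the literature and credits the tools we borrow.

**Notation.** The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $a_+=\max(a,0)$. For a convex function $V$, the symbol $V'$ denotes its right derivative.

## 2 Problem Formulation

Let $X$ have variance $\sigma^2$ and density $f$. We assume that $f=e^{-V}$ on an open interval $\mathcal S$, with $V$ convex, and that $f=0$ elsewhere. Let $F$ be the distribution function and $Q:(0,1)\to\mathcal S$ its inverse. For $N\ge2$, the thresholds range over the convex set
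$$\mathcal O=\{x\in\mathcal S^{N-1}:x_1<\dots<x_{N-1}\}.$$
Put $x_0=-\infty$ and $x_N=\infty$. Cell $i$ is the interval $(x_{i-1},x_i)$. It has probability $p_i$ and centroid $m_i=\mathbb E[X\mid x_{i-1}<X<x_i]$. The distortion and the Lloyd–Max map $T:\mathcal O\to\mathcal O$ are
$$D(x)=\sum_{i=1}^N\int_{x_{i-1}}^{x_i}(s-m_i)^2f(s)\,ds,\qquad T_i(x)=\frac{m_i+m_{i+1}}2 .$$

The least mean squared error $D^*$ of any quantizer with at most $N$ levels equals $D(x^*)$ for a unique $x^*\in\mathcal O$, and $T(x^*)=x^*$ (Graf and Luschgy, 2000; Trushkin, 1982). We study
$$x^{k+1}=T(x^k),\qquad \Delta_k=D(x^k)-D^*,\qquad e_k=\|x^k-x^*\|_\infty .$$

Write $A_i=x_i-m_i$, $B_i=m_{i+1}-x_i$ and $\delta_i=A_i+B_i$. Differentiating the centroids gives
$$\alpha_i:=\frac{\partial m_i}{\partial x_{i-1}}=\frac{f(x_{i-1})B_{i-1}}{p_i},\qquad \beta_i:=\frac{\partial m_i}{\partial x_i}=\frac{f(x_i)A_i}{p_i},\tag{2.1}$$
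with $\alpha_1=\beta_N=0$. Set $\kappa_i=1-\alpha_i-\beta_i$. The following fact is classical.

**Lemma 2.1 (Comparison principle).** *We have $\kappa_i\ge0$ for all $i$. If $x,z\in\mathcal O$, $r\ge0$ and $x\le z+r\mathbf 1$, then $T(x)\le T(z)+r\mathbf 1$. In particular, $e_k$ is nonincreasing.*

**Example 2.1 (Uniform source).** The map $T$ is a discrete heat equation on $N-1$ sites, so it relaxes on the time scale $N^2$.

**Example 2.2 (Gaussian source).** For $N=2$, the function $D$ is bounded and nonconstant on $\mathbb R$. It is therefore not convex.

**Example 2.3 (Laplace source).** For even $N$, one optimal threshold lies at the mode. Then $V$ is affine on every cell and every $\kappa_i$ vanishes, so the Jacobian of $T$ at $x^*$ fixes $\mathbf 1$.

## 3 Hidden Convexity Theorem

### 3.1 The distortion in probability coordinates

Let $u_i=F(x_i)=p_1+\dots+p_i$. The map $x\mapsto u$ is a bijection from $\mathcal O$ onto the convex set $\{0<u_1<\dots<u_{N-1}<1\}$. Define $\Phi(u)=D(x)$. All proofs are in the appendices.

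**Theorem 3.1 (Hidden convexity of scalar quantization).** *The function $\Phi$ is convex, and $\partial_i\Phi(u)=2\delta_i\,(x_i-T_i(x))$. For any direction $w$, with $\xi_i=w_i/f(x_i)$ and $\xi_0=\xi_N=0$,*
$$w^\top\nabla^2\Phi(u)\,w=2\sum_{i=1}^Np_i\Big[\alpha_i\beta_i(\xi_i-\xi_{i-1})^2+\kappa_i\big(\alpha_i\xi_{i-1}^2+\beta_i\xi_i^2\big)\Big].$$

The fixed points of $T$ are thus the stationary points of a convex function. This recovers the known fact that they are globally optimal.

### 3.2 A rate with no explicit dependence on $N$

Convexity at every point, rather than only at fixed points, also gives a rate.

**Theorem 3.2 (Convergence rate from hidden convexity).** *Let $R=\|x^0-x^*\|_\infty$. Suppose that, for every $i$, the density varies by a factor of at most $\Gamma$ on $[x_i^*-R,x_i^*+R]\cap\mathcal S$. Then for all $k\ge1$,*
$$\Delta_k\le\frac{4\,\Gamma^2R^2}{k+1}.$$

**Remarks.**

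**(1)** The proof follows that of Theorem 4.4 of Zhang et al. (2020). The factor $\Gamma$ replaces their Lipschitz constant for the inverse change of variables.

**(2)** For the uniform law, $\Gamma=1$. If $V$ is $\ell$-Lipschitz, as for the Laplace and logistic laws, then $\Gamma\le e^{2\ell R}$.

**(3)** In general $\Gamma$ can be large. The next section shows that the iterates enter a region where $\Gamma\le e^2$.

## 4 Global Convergence of the Lloyd–Max Iteration

### 4.1 Barriers

A *$t$-barrier* is a point $z\in\mathcal O$ with $z\ge x^*$ and $T(z)\le z-t\mathbf 1$. Its *height* is $\|z-x^*\|_\infty$. By Lemma 2.1, the amount by which an iterate exceeds $z$ falls by at least $t$ per step until it vanishes. We therefore seek barriers of small height.

Call $f$ *regular* if $\mathcal S=\mathbb R$, $V$ is smooth, and $V$ is not affine on any interval. The bounds below have absolute constants, so regularity can later be removed by approximation.

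**Proposition 4.1 (Barriers of small height).** *Let $f$ be regular with $\sup f=1$. Put $L=\log(128N^3)$ and $t_0=1/(24N^2)$.*

*(i) We have $\max_i|x_i^*-\mathbb EX|\le L+1$. For every $t>0$ there is a $t$-barrier of height at most $L+2+2N^2t$.*

*(ii) For $0<t\le t_0$ there is a $t$-barrier of height at most $C(N^2t+\sqrt{Nt})$.*

*(iii) If $V''\ge\mu>0$, then for $0<t\le t_0$ there is a $t$-barrier of height at most $CN^2t/\mu$.*

Part (ii) rests on the following observation. Curvature of $V$ makes $T$ contract only when it lies inside a cell, and in Example 2.3 all of it sits on a threshold. Thresholds that are moving, however, cannot stay close to one point for long.

### 4.2 Convergence analysis

Let $W=\max_i|x_i^0-\mathbb EX|/\sigma$ denote the spread of the initialization.

**Theorem 4.2 (Convergence rate for all log-concave sources).** *Let $f$ be any log-concave density, $N\ge2$ and $x^0\in\mathcal O$. For all $k\ge k_0:=C_0N^2\log(N+W)$,*
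$$\|x^k-x^*\|_\infty\le\frac{C\sigma N}{k},\qquad D(x^k)-D^*\le\frac{C\sigma^2N^2}{k^3}.$$
*If, in addition, $V(s)-\mu s^2/2$ is convex for some $\mu>0$, then for all $k\ge k_0$,*
$$D(x^k)-D^*\le C\,D^*\exp\!\Big(-\frac{c\,\mu\sigma^2(k-k_0)}{N^2}\Big).$$

The barriers give the bound on the thresholds. Squaring that bound would give an excess distortion of order $k^{-2}$. The sharp exponent comes from restarting Theorem 3.2 at time $k/2$.

**The case of a Gaussian source.** Here $\mu\sigma^2=1$. Relative error $\varepsilon\in(0,1)$ is reached from any initialization within $O\big(N^2\log((N+W)/\varepsilon)\big)$ steps.

## 5 Worst-Case Instances

Two classical sources show that Theorem 4.2 cannot be improved.

**Theorem 5.1 (Lower bounds).** *Let $N\ge2$.*

*(i) For the uniform source there is an initialization with $W\le2N$ such that $\Delta_k\ge\frac14\,2^{-8k/N^2}D^*$ for all $k\ge0$.*

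*(ii) There is a two-sided exponential source with $D^*\asymp\sigma^2/N^2$, and an initialization with $W\le2N$, such that for all $k\ge CN^2\log N$,*
$$\|x^k-x^*\|_\infty\ge\frac{c\,\sigma N}{k},\qquad\Delta_k\ge\frac{c\,\sigma^2N^2}{k^3}.$$
*For even $N$, this source is the Laplace law.*

Let $K(N,\varepsilon)$ be the least $k$ such that $D(x^k)\le(1+\varepsilon)D^*$ for every log-concave source and every initialization with $W\le2N$.

**Corollary 5.2 (Iteration complexity of the Lloyd–Max method).** *For all $N\ge2$ and $0<\varepsilon\le1/(8N)$,*
$$K(N,\varepsilon)\asymp N^2\log N+N^{4/3}\varepsilon^{-1/3}.$$

For coarser accuracies $1/(8N)<\varepsilon\le1/8$, our results place $K(N,\varepsilon)$ between $cN^2\log(1/\varepsilon)$ and $CN^2\log N$. We do not close this logarithmic gap.

---

# Supplementary Material

## A Related Work

Fleischer (1964) proved uniqueness of the stationary quantizer under strict log-concavity. Trushkin (1982) and Kieffer (1983) extended this to all log-concave densities, and Lemma 2.1 belongs to that line of work.

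The closest earlier rate is the exponential convergence theorem of Kieffer (1982), which excludes piecewise affine log-densities. Jourdain and Pagès (2020) review it and prove an analogue for dual quantization. Du et al. (1999, 2006) study local rates of the form $1-\Theta(N^{-2})$ for constant and for smooth strongly log-concave densities on an interval, with constants that depend on the density. The exponential part of Theorem 4.2 is a global version of these results with absolute constants. Caglioti et al. (2015) analyze a continuous-time gradient flow as $N\to\infty$ for nearly constant densities.

In higher dimension, Pagès and Yu (2014) and Portales et al. (2024) prove convergence results without rates. Remark 3.10 of the latter explains why their method does not give one. Serinko and Babu (1992) studied the statistical consequences of the degeneracy in Example 2.3 for $N=2$.

Writing scalar quantization in terms of quantiles is classical (Eubank, 1988), but we have not seen Theorem 3.1 stated. The comparison along a segment in hidden coordinates is taken from Zhang et al. (2020). Fatkhullin et al. (2024) develop it for general stochastic optimization. Barriers and summation against a reversible measure are standard tools for monotone schemes and birth–death chains. The equation $z-T(z)=t\mathbf 1$ used in Appendix C is the equilibrium condition of Crawford and Sobel (1982) with bias $t$. The recursion for exponential sources in Appendix E is known; see Sullivan (1996).

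## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 2.1

Let $(a,b)$ be the intersection of cell $i$ with $\mathcal S$. Since $f'=-V'f$ almost everywhere and $\int_a^b(s-m_i)f=0$, integration by parts gives
$$\int_a^b(s-m_i)\big(V'(s)-V'(m_i)\big)f(s)\,ds=p_i-(b-m_i)f(b-)-(m_i-a)f(a+)\le p_i\kappa_i .\tag{B.1}$$
Boundary terms at infinity vanish, and the last step is an equality when $\mathcal S=\mathbb R$. The integrand is nonnegative, so $\kappa_i\ge0$.

The Jacobian $J$ of $T$ acts by
$$(J\xi)_i=\tfrac12\big(\alpha_i\xi_{i-1}+(\beta_i+\alpha_{i+1})\xi_i+\beta_{i+1}\xi_{i+1}\big).\tag{B.2}$$
Its entries are nonnegative and its row sums are $1-(\kappa_i+\kappa_{i+1})/2\le1$. Integrating $J$ along the segment from $z$ to $x$ proves the comparison. Comparing $x^k$ with $x^*$ in both directions shows that $e_k$ is nonincreasing. ∎

### B.2 Proof of Theorem 3.1

Each $m_i$ minimizes the error in its cell. Hence $\partial D/\partial x_i=f(x_i)(A_i^2-B_i^2)$, and
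$$\partial_i\Phi=A_i^2-B_i^2=2\delta_i(x_i-T_i(x)).$$
This is a $C^1$ function of $u$, because $f$ is continuous and positive on $\mathcal S$.

In the direction $w$, the threshold $x_i$ moves with velocity $\xi_i$, and $m_i$ moves with velocity $\dot m_i=\alpha_i\xi_{i-1}+\beta_i\xi_i$. Using (2.1) and grouping terms by cell,
$$
\begin{aligned}
w^\top\nabla^2\Phi\,w&=2\sum_{i=1}^{N-1}f(x_i)\xi_i\big[A_i(\xi_i-\dot m_i)+B_i(\xi_i-\dot m_{i+1})\big]\\
&=2\sum_{i=1}^Np_i\big[\alpha_i\xi_{i-1}^2+\beta_i\xi_i^2-\dot m_i^2\big].
\end{aligned}
$$
The identity $(\alpha+\beta)(\alpha a^2+\beta b^2)-(\alpha a+\beta b)^2=\alpha\beta(a-b)^2$ gives the stated formula. It is nonnegative by Lemma 2.1. ∎

### B.3 Proof of Theorem 3.2

Fix $x\in\mathcal O$. Let $H(z)$ be the error of the quantizer with thresholds $z$ and levels $m_i(x)$. Since $(s-m_i)^2-(s-m_{i+1})^2=2\delta_i(s-T_i(x))$,
$$H(z)=D(x)+\sum_i2\delta_i\int_{x_i}^{z_i}(s-T_i(x))f(s)\,ds.\tag{B.3}$$
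Thus $T(x)$ minimizes $H$. Replacing the levels by the new centroids can only help, so
$$D(T(x))\le H(T(x))\le H(z)\qquad\text{for all }z\in\mathcal O.$$
Put $u_i=F(x_i)$ and $v_i=F(z_i)$. By the gradient formula, this inequality becomes
$$D(T(x))\le\Phi(u)+\langle\nabla\Phi(u),v-u\rangle+\sum_i2\delta_i\int_{u_i}^{v_i}\big(Q(y)-Q(u_i)\big)\,dy.\tag{B.4}$$

Now take $x=x^k$ and $v=u+\theta(u^*-u)$, where $u_i^*=F(x_i^*)$ and $\theta\in[0,1]$. By Theorem 3.1, the inner product is at most $-\theta\Delta_k$.

Let $f_i^-$ and $f_i^+$ be the minimum and maximum of $f$ between $x_i$ and $x_i^*$. Lemma 2.1 gives $|x_i-x_i^*|\le R$, so $|u_i^*-u_i|\le Rf_i^+$. Since $Q'\le1/f_i^-$ between $u_i$ and $u_i^*$, the $i$th term of the sum in (B.4) is at most
$$\delta_i\,\theta^2R^2(f_i^+)^2/f_i^-\le\theta^2\Gamma^2R^2\,\delta_if(x_i).$$
The dependence on $N$ disappears because, by (2.1),
$$\sum_i\delta_if(x_i)=\sum_ip_i(\alpha_i+\beta_i)\le1.\tag{B.5}$$
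We conclude that
$$\Delta_{k+1}\le(1-\theta)\Delta_k+\theta^2\Gamma^2R^2.$$
Choose $\theta=2/(k+2)$. Then $\Delta_1\le\Gamma^2R^2$, and the theorem follows by induction because $\frac k{k+1}+\frac1{k+2}\le1$. ∎

## C Proof of Proposition 4.1

### C.1 Preliminary estimates

The iteration commutes with affine changes of variable. We therefore normalize $f$ so that $\sup f=1$ and $0$ is a mode, possibly an endpoint of $\mathcal S$. In this subsection $f$ need not be regular. Put $G=\min(F,1-F)$. Each fact below has a mirror image under $s\mapsto-s$.

**(F1) Tails.** The function $f\circ Q$ is concave, since its derivative is $-V'\circ Q$. It is nonnegative and tends to $1$ at $F(0)$. Hence $f\ge1-F$ on $\mathcal S\cap[0,\infty)$, and $f\ge G$ on $\mathcal S$. For $s,r\ge0$ it follows that
$$\mathbb P(X>s+r)\le e^{-r}\,\mathbb P(X>s).$$
In particular $\mathbb E[X-s\mid X>s]\le1$, $|\mathbb EX|\le1$ and $\sigma^2\le2$.

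**(F2) Bounded density.** Suppose $f\le M$ on an interval of mass $p$. Then its centroid is at distance at least $p/(2M)$ from each endpoint, and its distortion is at least $p^3/(12M^2)$. Taking $M=1$ gives
$$\alpha_i\ge \frac{f(x_{i-1})}2,\qquad\beta_i\ge \frac{f(x_i)}2,\qquad\sigma^2\ge\frac1{12},\qquad D^*\ge\frac1{12N^2}\ge\frac{\sigma^2}{24N^2}.$$

**(F3) Cells to the right of the mode.** If $x_{i-1}\ge0$, then $f$ is nonincreasing on cell $i$. Taking $M=f(x_{i-1})$ in (F2) gives $\alpha_i\ge\frac12\ge\beta_i$. If also $i<N$, then $B_{i-1}\le A_i$, and so
$$f(x_i)/f(x_{i-1})\le\beta_i/\alpha_i\le1.$$

**(F4) Slopes.** If $x_i\le s<m_{i+1}$, then $V'(s)\le1/(m_{i+1}-s)$. Indeed, suppose $V'(s)>0$. Given $s<X<x_{i+1}$, the variable $X-s$ is stochastically dominated by an exponential variable of rate $V'(s)$, and its mean is at least $m_{i+1}-s$.

**(F5) Short intervals.** If $\mathcal S=\mathbb R$ and $d\le1$, an interval of length $d$ with endpoint $s$ has mass $P\ge d\,G(s)/2$. This holds because $f\ge G\ge G(s)-P$ on the interval.

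We also use the inequality of Fradelizi (1997): a log-concave density on $\mathbb R$ is, at its mean, at least $1/e$ times its supremum.

Set
$$h=\frac1{8N},\qquad\tau=e^{-3}.$$
For a given $x$, let $j$ be an index with $x_{j-1}\le0\le x_j$. Call a threshold *central* if the density there is at least $\tau$.

**Lemma C.1.** *Suppose $\|x-T(x)\|_\infty\le t_0$. Then:*

*(a) $A_i,B_i\ge h$ for all $i$, so consecutive thresholds are at least $2h$ apart;*

*(b) $V$ is $(2/h)$-Lipschitz on $[x_1-h/2,\;x_{N-1}+h/2]$;*

*(c) some threshold is central.*

*Proof.* The hypothesis says that $|A_i-B_i|\le2t_0$ for all $i$.

(a) Suppose $j<N$. By (2.1), $f(x_j)A_j\le p_j$. For $j<i<N$, (F3) gives $f(x_i)A_i\le f(x_{i-1})B_{i-1}$. By induction, $f(x_i)B_i\le p_j+2Nt_0$ for all $i\ge j$. Since $\alpha_{i+1}\ge\frac12$, we get
$$p_{i+1}\le2(p_j+2Nt_0)\qquad(i\ge j).$$
The same bound holds for any cells to the left of cell $j$. Summing over all cells gives $p_j\ge\frac1{2N}-2Nt_0$.

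Next, $A_j\ge p_j/2$ by (F2), and $A_{i+1}\ge B_i\ge A_i-2t_0$ for $i\ge j$ by (F3). Together with the mirror image, this shows that every $A_i$ and $B_i$ is at least
$$\frac{p_j}2-2Nt_0\ge\frac1{4N}-3Nt_0=h.$$

(b) Apply (F4) at $s=x_{N-1}+h/2$ and its mirror image at $x_1-h/2$. Convexity of $V$ then bounds the slope in between.

(c) Suppose no threshold is central. Then $p_j\ge1-2\tau$ by (F1). After a reflection we may assume $j<N$. Fradelizi's inequality, applied to the conditional density on cell $j$, gives $V(m_j)\le1$. Since $V(x_j)>3$, we have $V'(x_j)\ge2/A_j$. By (F4), $B_j\le A_j/2$. Hence
$$2t_0\ge A_j-B_j\ge A_j/2\ge p_j/4>1/5,$$
which contradicts $t_0\le1/96$. ∎

For the rest of this appendix, $f$ is regular.

### C.2 Proof of part (i)

We first show that $x_1^*\ge-L$. Assume $x_1^*<0$, and evaluate all quantities at $x^*$. By (F1), $p_1\le e^{x_1^*}$, so it suffices to prove $p_1\ge1/(128N^3)$.

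Let $l$ be a cell with $p_l\ge1/N$. If $l=1$ we are done. Otherwise, modify the optimal quantizer in two ways.

- Send cell $1$ to the level $m_2$. This costs $p_1(m_2-m_1)^2=4p_1A_1^2\le4p_1$, by (F1).
- Use the freed level for the upper half, by mass, of cell $l$. By (F2), the centroid of that half exceeds $m_l$ by at least $p_l/4$. This saves at least $p_l^3/32$.

Optimality forces $4p_1\ge1/(32N^3)$, as required. By symmetry $x_{N-1}^*\le L$, and the first claim follows from $|\mathbb EX|\le1$.

To build the barrier, put $E=L+2$ and $\varphi_i=2t\,i(2N-1-i)$ for $0\le i\le N$. This sequence is nondecreasing, has second differences $-4t$, and lies in $[0,2N^2t]$. Let $z_i=x_i^*+E+\varphi_i$. We claim that
$$m_i(z)\le m_i(x^*)+E+\tfrac12(\varphi_{i-1}+\varphi_i)\qquad(1\le i\le N).\tag{C.1}$$

For $i=1$, (F1) gives $m_1(z)\le\mathbb EX\le1$ and $m_1(x^*)\ge-L-1$, which proves (C.1).

For $i\ge2$, first translate $x^*$ by $E\mathbf 1$. This raises $m_i$ by at most $E$ and makes every threshold positive. Then move linearly to $z$. By (F3), along this second segment $m_i$ increases at rate
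$$\alpha_i\varphi_{i-1}+\beta_i\varphi_i\le(1-\beta_i)\varphi_{i-1}+\beta_i\varphi_i\le\tfrac12(\varphi_{i-1}+\varphi_i).$$
This proves (C.1). Averaging (C.1) over $i$ and $i+1$ gives $T_i(z)\le z_i-t$. ∎

### C.3 Proof of part (ii)

Regularity and (B.1) give $\kappa_i>0$ for every cell. Hence $I-J$ is invertible, with inverse $\sum_{n\ge0}J^n$. Define $z(t)$ by
$$\dot z=\xi:=(I-J(z))^{-1}\mathbf 1,\qquad z(0)=x^*.$$
Then $z(t)-T(z(t))=t\mathbf 1$ and $\xi\ge\mathbf 1$, so $z(t)$ is a $t$-barrier. For $t\le t_0$, Lemma C.1 applies to $z(t)$.

We bound the height at every $t\le t_0$ for which the solution exists. That bound and Lemma C.1(a) keep $z$ in a compact subset of $\mathcal O$, so the solution in fact exists on all of $[0,t_0]$.

**Step 1: central thresholds move at nearly the maximal speed.** Fix a time and evaluate all quantities at $z$. Define weights $\pi_1,\dots,\pi_{N-1}$ by setting $\pi_{j-1}=\alpha_j$ and $\pi_j=\beta_j$, whenever these indices are in range, and by requiring
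$$\gamma_i:=\tfrac12\pi_{i-1}\beta_i=\tfrac12\pi_i\alpha_i\qquad(2\le i\le N-1).$$
Put $\gamma_1=\gamma_N=0$. By (F2) and (F3), the weights are nonincreasing as one moves away from cell $j$ on either side, and
$$f(z_i)/2\le\pi_i\le1.$$
Multiply row $i$ of $(I-J)\xi=\mathbf 1$ by $\pi_i$. By (B.2),
$$\gamma_i(\xi_i-\xi_{i-1})-\gamma_{i+1}(\xi_{i+1}-\xi_i)+\tfrac12\pi_i(\kappa_i+\kappa_{i+1})\xi_i=\pi_i.\tag{C.2}$$
Summing over $i\ge l$ gives $\gamma_l(\xi_l-\xi_{l-1})\le\sum_{i\ge l}\pi_i$.

Let $z_b$ be a central threshold, so that $\pi_b\ge\tau/2$. For $b<l\le N-1$ there are three cases.

- If $l>j$, then $\gamma_l\ge\pi_l/4$ and $\sum_{i\ge l}\pi_i\le N\pi_l$.
- If $l=j$, then $\gamma_l=\pi_{j-1}\pi_j/2\ge\tau\pi_j/4$ and $\sum_{i\ge l}\pi_i\le N\pi_j$.
- If $l<j$, then $\gamma_l\ge\pi_{l-1}/4\ge\tau/8$ and $\sum_{i\ge l}\pi_i\le N$.

In each case $\xi_l-\xi_{l-1}\le8N/\tau$. The mirror argument handles the indices below $b$. Therefore $\|\xi\|_\infty\le\xi_b+\Lambda$, where $\Lambda=8N^2/\tau$. Every central threshold thus moves with speed at least
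$$\eta:=(\|\xi\|_\infty-\Lambda)_+ .$$

**Step 2: curvature inside the cells limits the speed.** A point $s$ of cell $i$ splits that cell into two parts, with masses $p^-,p^+$ and centroids $m^-,m^+$. Put $q(s)=\min(p^-,p^+)$. By (F2), $m^+-m^-\ge p_i/2$, so
$$\Psi(s):=\int_s^{z_i}(y-m_i)f(y)\,dy=\frac{p^-p^+(m^+-m^-)}{p_i}\ge\frac{p_i\,q(s)}4 .$$
By Tonelli's theorem and the equality case of (B.1), $p_i\kappa_i=\int_{z_{i-1}}^{z_i}\Psi V''$. Hence
$$\kappa_i\ge\tfrac14\int_{z_{i-1}}^{z_i}q\,V''.$$

Let $\mathcal K=\{f\ge1/4\}$. The interval $\{f\ge\tau\}$ contains $\mathcal K$ and, by Lemma C.1(c), a threshold. So every cell that meets $\mathcal K$ has a central endpoint $z_b$, for which $\pi_b\xi_b\ge\tau\eta/2$. Summing (C.2) over all $i$ gives
$$\sum_i\tfrac12\pi_i\xi_i(\kappa_i+\kappa_{i+1})\le N.$$
Combining these facts, at every time,
$$\eta\int_{\mathcal K}q\,V''\le\frac{16N}\tau.\tag{C.3}$$

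**Step 3: the set $\mathcal K$ carries a fixed amount of curvature.** Write $\mathcal K=[s_-,s_+]$ and let $s_0$ be the median. By (F1), $f(s_0)\ge1/2$, so $s_0\in\mathcal K$. Integrating by parts on each side of $s_0$, and using $V'(s_-)\le0\le V'(s_+)$, we get
$$\int_{\mathcal K}G\,V''=2f(s_0)-f(s_-)-f(s_+)-F(s_-)V'(s_-)+(1-F(s_+))V'(s_+)\ge\tfrac12.\tag{C.4}$$

**Step 4: moving thresholds cannot stay near this curvature.** Let $\rho=\int_0^t\eta$. The height of $z(t)$ is at most $\rho+\Lambda t$. If $\rho\le\Lambda t$ we are done. Otherwise, each threshold moves by at most $2\rho$ during $[0,t]$.

Put $d=\min(\rho,h)/12$ and fix $s\in\mathcal K$. Call a time *bad for $s$* if some threshold is within distance $d$ of $s$.

Such a threshold is central, because its density is at least $e^{-1}/4>\tau$ by Lemma C.1(b). By Step 1 it moves with speed at least $\eta$, and it never moves left. The times that any one threshold makes bad therefore contribute at most $2d$ to $\int\eta$.

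The thresholds that ever come within $d$ of $s$ start in an interval of length $2(\rho+d)$, and they are $2h$-separated. There are at most $2+\rho/h$ of them. So the bad times contribute at most
$$2d\,(2+\rho/h)\le\rho/2 .$$

At all other times, (F5) gives $q(s)\ge d\,G(s)/2$. Integrate (C.3) over $[0,t]$, exchange the integrals, and apply (C.4):
$$\frac{16Nt}\tau\ge\frac\rho2\cdot\frac d2\int_{\mathcal K}G\,V''\ge\frac{\rho\,\min(\rho,h)}{96}.$$
Since $h=1/(8N)$, this gives $\rho\le C(\sqrt{Nt}+N^2t)$. ∎

### C.4 Proof of part (iii)

We use the same curve. The interval $[Q(\frac14),Q(\frac34)]$ has length $\ell\ge\frac12$. On it $G\ge\frac14$, so it lies in $\mathcal K$.

By Lemma C.1(a), its points within $h/2$ of a threshold have total length at most $\ell/2+3h/2$. Since $h\le\frac1{16}$, the remaining points have total length at least $\frac18$. At those points $q\ge h/16$, by (F5).

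Hence $\int_{\mathcal K}qV''\ge\mu h/128$, and (C.3) gives $\eta\le CN^2/\mu$ at all times. Finally,
$$1=\operatorname{Cov}(X,V'(X))\ge\mu\sigma^2,$$
so $\mu\le12$. It follows that $\|\xi\|_\infty\le\eta+\Lambda\le CN^2/\mu$. Integrating in time proves the claim. ∎

## D Proof of Theorem 4.2

### D.1 Convergence of the thresholds for regular densities

Normalize $f$ as in Appendix C, so that $\sigma\asymp1$. If $z$ is a $t$-barrier, then $x^k\le z+e_k\mathbf 1$. Lemma 2.1 and induction give
$$x^{k+n}\le z+(e_k-nt)_+\mathbf 1.$$
Proposition 4.1 also applies to the reflected density, which gives the matching lower bound. So if $\omega$ is any of its height bounds for the value $t$, then
$$e_{k+n}\le\omega\qquad\text{whenever }n\ge e_k/t.\tag{D.1}$$
We apply (D.1) in three stages, starting from $e_0\le\sigma W+L+1$.

*Large errors.* While $e_k\ge4(L+2)$, use part (i) of the proposition with $t=e_k/(8N^2)$. The error halves within $8N^2$ steps.

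*Moderate errors.* Let $\omega(t)=C(N^2t+\sqrt{Nt})$ be the bound in part (ii). Once $e_k\le4(L+2)$, use $t=t_0$. This gives $e_{k_1}\le\omega(t_0)\le C_1$ at some time $k_1\le CN^2\log(N+W)$.

*Small errors.* Put $t_l=4^{-l}t_0$ and $y_l=\sqrt{N/t_l}$, so that $y_l=2^ly_0$ and $1\le y_0\le5N^2$. By (D.1), reducing the error bound from $\omega(t_{l-1})$ to $\omega(t_l)$ takes at most $C(N^2+y_l)$ steps. Moreover,
$$l\le\log_2y_l\le2\log_2N+y_l/N^2.$$
Summing over the stages, we get $e_k\le\omega(t_l)$ for all $k\ge k_2+C_2y_l$, where $k_2=k_1+CN^2\log N$.

Given $k\ge\max(2k_2,20C_2N^2)$, take the largest $l$ with $C_2y_l\le k/2$. Then $y_l\ge k/(4C_2)\ge N^2$, and
$$e_k\le C\Big(\frac{N^3}{y_l^2}+\frac N{y_l}\Big)\le\frac{C\sigma N}k.\tag{D.2}$$

Now suppose $V''\ge\mu$, and write the bound in part (iii) as $St$ with $S=CN^2/\mu$. Since $\mu\le12$, we may enlarge $C$ so that $C_1/(2S)\le t_0$. From time $k_1$ on, apply (D.1) with $t=e_k/(2S)$. The error halves every $\lceil2S\rceil$ steps, so
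$$e_k\le C\sigma\exp\!\big(-c\,\mu\sigma^2(k-k_3)/N^2\big).\tag{D.3}$$
Here $k_3=CN^2\log(N+W)$ is chosen so that (D.2) and (D.3) both hold for $k\ge k_3$. Both statements are invariant under affine changes of variable.

### D.2 Removing regularity

Let $f_n$ be the convolution of $f$ with the centered Gaussian density of variance $1/n$. It is log-concave, positive and real-analytic, and hence regular. It has the same mean as $f$ and variance $\sigma_n^2=\sigma^2+1/n$.

Since $\int(1+|s|)\,|f_n-f|\to0$, its Lloyd–Max map $T_{(n)}$ converges to $T$ locally uniformly on $\mathcal O$. Apply (D.2) to $f_n$ with the two initializations $x^0$ and $x^*$. For $k\ge k_3$, and for all $l$ beyond a bound independent of $n$,
$$\|T_{(n)}^k(x^0)-T_{(n)}^l(x^*)\|_\infty\le C\sigma_nN\Big(\frac1k+\frac1l\Big).$$
Let $n\to\infty$ and then $l\to\infty$. Since $T^l(x^*)=x^*$, this proves (D.2) for $f$.

If $V(s)-\mu s^2/2$ is convex, then $(-\log f_n)''\ge(1/\mu+1/n)^{-1}$ (Saumard and Wellner, 2014). The same limit then proves (D.3) for $f$.

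### D.3 Convergence of the distortion

Normalize $f$ again. Choose $C_0$ large enough that $k_0/3\ge k_3+N^2$ and that (D.2) gives $e_l\le h/2$ for all $l\ge k_0/3$.

For such $l$, Lemma C.1(b) at $x^*$ shows that $f$ varies by a factor of at most $e^2$ on each interval $[x_i^*-e_l,x_i^*+e_l]$. Theorem 3.2, restarted at $x^l$, gives
$$\Delta_k\le\frac{4e^4\,e_l^2}{k-l+1}\qquad(k>l).$$
With $l=\lfloor k/2\rfloor$ and (D.2), this is $\Delta_k\le C\sigma^2N^2/k^3$.

For the exponential bound, take $l=k-N^2$. Then use (D.3) together with the inequality $D^*\ge\sigma^2/(24N^2)$ from (F2). ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1(i)

For the uniform law on $(0,1)$, write $x_0=0$ and $x_N=1$. Then
$$T_i(x)=\tfrac14(x_{i-1}+2x_i+x_{i+1}),\qquad x_i^*=\frac iN,\qquad D^*=\frac1{12N^2}.$$
Start from $x_i^0=i/N+\frac14\sin(\pi i/N)$. This sequence is increasing and has $W\le\sqrt3$. The iterates are
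$$x_i^k=\frac iN+\frac{\lambda^k}4\sin\frac{\pi i}N,\qquad\lambda=\cos^2\frac\pi{2N}\ge2^{-4/N^2}.$$
The last inequality holds because $-y^{-2}\log\cos y$ is increasing on $(0,\pi/4]$.

Write the cell lengths as $1/N+\zeta_i$. Then $\sum_i\zeta_i=0$, each $\zeta_i\ge-1/N$, and
$$\sum_i\zeta_i^2=\frac{\lambda^{2k}N}8\sin^2\frac\pi{2N}\ge\frac{\lambda^{2k}}{8N}.$$
Therefore
$$\Delta_k=\frac1{12}\sum_i\zeta_i^2\Big(\frac3N+\zeta_i\Big)\ge\frac{\lambda^{2k}}{48N^2}=\frac{\lambda^{2k}}4D^*.\qquad∎$$

### E.2 Proof of Theorem 5.1(ii)

**The source.** Under the density $e^{-s}$, the centroid of a cell of width $w$ lies at distance $\psi(w)=1-w/(e^w-1)$ from its left end. Put $a_1=1$. Given $a_n$, define $w_n$ by $w_n-\psi(w_n)=a_n$, and set $a_{n+1}=\psi(w_n)$.

Partition $(0,\infty)$ into cells of widths $w_{n-1},\dots,w_1,\infty$, in that order. Every threshold is then the midpoint of the adjacent centroids, and the first centroid is $a_n$. Integration by parts gives
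$$\int_y^{y'}(s-m)^2e^{-s}\,ds=(m-y)^2e^{-y}-(y'-m)^2e^{-y'}$$
for a cell $(y,y')$ with centroid $m$. The total distortion therefore telescopes to $a_n^2$.

We also have
$$a_n-a_{n+1}=w_n\coth(w_n/2)-2>0,\qquad a_n\le w_n\le2a_n\le2.$$
On $(0,2]$, the function $w\coth(w/2)-2$ lies between $cw^2$ and $w^2/6$. Hence $c\le1/a_{n+1}-1/a_n\le2$, and $a_n\asymp1/n$.

Let $N_+=\lceil N/2\rceil$ and $N_-=\lfloor N/2\rfloor$, and put
$$b=\Big(\frac1{a_{N_+}}+\frac1{a_{N_-}}\Big)^{-1},\qquad\lambda_\pm=\frac{a_{N_\pm}}b,\qquad f(s)=\begin{cases}e^{-\lambda_+s},&s\ge0,\\ e^{\lambda_-s},&s\le0.\end{cases}$$
Since $1/\lambda_++1/\lambda_-=1$, this is a log-concave probability density, normalized as in Appendix C. It has $\lambda_\pm\asymp1$, $b\asymp1/N$ and $\sigma^2=\lambda_+^{-2}+\lambda_-^{-2}$. For even $N$ it is a Laplace density.

Place a threshold at $0$, and use the rescaled partitions with $N_\pm$ cells on the two half-lines. The two centroids next to $0$ are $\pm b$, so this configuration is a fixed point. By Theorem 3.1 it is $x^*$, and
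$$D^*=b^2/\lambda_++b^2/\lambda_-=b^2\asymp\sigma^2/N^2.$$
Start from $x^0=x^*+(h/2)\mathbf 1$. Since $w_n\le2$, we have $|x_i^*|\le(N-1)\sigma$. Also $|\mathbb EX|\le\sigma$ and $h/2\le\sigma$. Thus $W\le N+1\le2N$.

**A translation costs only a cubic amount.** For $0\le r\le h/2$, let $g(r)$ be the error of the optimal quantizer after all its thresholds and levels are shifted by $r$. The thresholds remain midpoints of the levels, so the boundary terms cancel in
$$g'(r)=2\sum_i\int_{x_{i-1}^*+r}^{x_i^*+r}\big(m_i(x^*)+r-s\big)f(s)\,ds .$$
A shifted cell that stays on one side of $0$ contributes nothing, because its centroid also shifts by $r$. By Lemma C.1(a), the only other cell is the one ending at $r$. That cell would also contribute nothing if its density were $e^{\lambda_-s}$ throughout. Hence
$$g'(r)=2\int_0^r(s+b-r)\big(e^{\lambda_-s}-e^{-\lambda_+s}\big)\,ds\le Cbr^2.$$
It follows that
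$$D(x^*+r\mathbf 1)-D^*\le g(r)-g(0)\le C_3r^3/N.\tag{E.1}$$

**A small excess distortion forces slow motion.** Let $\nu_i=\delta_i(x^*)f(x_i^*)$ and $\|v\|_\nu^2=\sum_i\nu_iv_i^2$. By (B.1), every $\kappa_i$ vanishes at $x^*$. So (B.5) is an equality and $\|\mathbf 1\|_\nu=1$.

Consider the box $\|x-x^*\|_\infty\le h/2$, which $T$ preserves. In this box each centroid is within $h/2$ of its optimal value, so $\delta_i(x)\ge\delta_i(x^*)/2$ by Lemma C.1(a). By Lemma C.1(b), $f\ge f(x_i^*)/e$ within $h/2$ of $x_i^*$. Taking $z=T(x)$ in (B.3) therefore gives
$$D(x)-D(T(x))\ge\tfrac16\|T(x)-x\|_\nu^2.$$
Summing along the trajectory and using the Cauchy–Schwarz inequality, we obtain, for $x$ in the box,
$$\|T^n(x)-x\|_\nu^2\le6n\,\big(D(x)-D^*\big).\tag{E.2}$$

**Conclusion.** Let $k\ge\max(k_0,N^2)$. Put $r=c_1N/k$, where $c_1=\min\{\frac1{16},\frac1{24C_3}\}$, so that $r\le h/2$.

By (E.1) and (E.2), the point $y=T^k(x^*+r\mathbf 1)$ satisfies
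$$\|y-x^*-r\mathbf 1\|_\nu^2\le6C_3kr^3/N\le r^2/4.$$
Hence $\|y-x^*\|_\nu\ge r/2$. Lemma 2.1 gives $x^k\ge y\ge x^*$, and so
$$e_k\ge\|x^k-x^*\|_\nu\ge r/2.$$
This is the first claim.

By Theorem 4.2, there is an absolute integer $M$ with $e_{Mk}\le r/4$. Applying (E.2) at $x^k$ gives
$$r^2/16\le\|x^{Mk}-x^k\|_\nu^2\le6Mk\,\Delta_k .$$
Thus $\Delta_k\ge cN^2/k^3$, and $\sigma\asymp1$ completes the proof. ∎

### E.3 Proof of Corollary 5.2

By Theorem 4.2 and (F2), $\Delta_k/D^*\le CN^4/k^3$ for all $k\ge CN^2\log N$. This gives the upper bound.

For the lower bound, Theorem 5.1(i) and $\varepsilon\le1/(8N)$ give
$$K(N,\varepsilon)\ge\tfrac18N^2\log_2(2N).$$
Theorem 5.1(ii) gives an instance with $\Delta_k/D^*\ge c_2N^4/k^3$ for all $k\ge C_4N^2\log N$. Let $k'$ be the largest integer smaller than $(c_2N^4/\varepsilon)^{1/3}$.

If $k'\ge C_4N^2\log N$, then $\Delta_{k'}>\varepsilon D^*$ on that instance. Since $\Delta_k$ is nonincreasing, $K(N,\varepsilon)\ge k'+1\ge cN^{4/3}\varepsilon^{-1/3}$.

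Otherwise $N^{4/3}\varepsilon^{-1/3}\le CN^2\log N$, and the first lower bound already dominates both terms. ∎
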